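\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bb}{\mathfrak{b}}

\begin{document}
\title[Small-gain stabilization and smoothness]{Small-gain stabilization of unbounded systems and the smoothness of the state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $\dot y=Ay-\mu BCy$, where $A$ generates a contraction semigroup on a Banach space $X$ and the unbounded operators $B,C$ are compatible and jointly $L^p$-admissible. Ammari, El Alaoui and Ouzahra deduced exponential stability for small $\mu>0$ from an observability inequality, assuming $p=1$, a gain-independent domain and a Lipschitz condition involving the duality map. We remove the last two assumptions when $X$ is uniformly smooth, and we allow every $p<q$ when the modulus of smoothness has power type $q$. For groups of isometries no condition on $X$ or $p$ is needed. Counterexamples show that the range of exponents is sharp: on $\ell^r$ and $L^r(0,1)$, $1\le r<\infty$, observability implies small-gain stability for all such systems if and only if $p<\min(r,2)$. Thus the implication fails on $L^1$ for bounded feedback, and on infinite-dimensional Hilbert spaces for $p=2$. For $p=1$, its validity with a uniform gain threshold characterizes uniform smoothness. We give applications to bilinear systems and to transport and diffusion equations.
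\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $A$ generate a $C_0$-semigroup of contractions $S(t)$ on a real or complex Banach space $X$. We are concerned with the control system
\begin{equation}\label{SL}
\dot y(t)=Ay(t)+Bu(t),\qquad y(0)=y_0\in X,
\end{equation}
with output $Cy(t)$. Here $X_1$ is $D(A)$ with the graph norm, $X_{-1}$ is the extrapolation space, $U$ and $W$ are Banach spaces with $X_1\hookrightarrow W\hookrightarrow X$, and $B\in\cL(U,X_{-1})$, $C\in\cL(W,U)$. The feedback $u=-\mu Cy$ with gain $\mu>0$ gives
\begin{equation}\label{SF}
\dot y(t)=Ay(t)-\mu BCy(t),\qquad y(0)=y_0 .
\end{equation}
The same equation arises when the bilinear system
\begin{equation}\label{SB}
\dot y(t)=Ay(t)+v(t)\cB y(t),\qquad \cB=BC,
\end{equation}
is closed by a constant or switching control. The question is whether the observability inequality
\begin{equation}\label{formal}
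\int_0^T\re\langle BCS(t)x,J(S(t)x)\rangle\,dt\ge\delta\|S(T)x\|^2,\qquad x\in D(A),
\end{equation}
makes \eqref{SF} exponentially stable for small $\mu$. Here $J$ is the duality map, and the meaning of the integrand for unbounded $B$ is recalled in Section~\ref{stab}. No sign condition is imposed on $BC$.

In Hilbert space, stabilization through observability of the free dynamics is a classical method; see \cite{AT,BS,Ber}. Miyadera--Voigt feedback on reflexive spaces was treated in \cite{O17}. The closest work to ours is that of Ammari, El Alaoui and Ouzahra \cite[Theorem 1 and Corollary 1]{AEO}. They give a positive answer on an arbitrary Banach space under three further assumptions: $B$ and $C$ are jointly $L^1$-admissible, the domain of the closed-loop generator does not depend on $\mu$, and $y\mapsto\langle BCy,J(y)\rangle$ satisfies a Lipschitz estimate. The first assumption forces $B$ to be bounded if $X$ is reflexive. The second excludes most boundary feedbacks. The third can fail for a rank-one operator on $L^r$, $1<r<2$ (Example~\ref{ex1}).

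El Alaoui and Ouzahra \cite{EO} then considered $L^p$-admissible Desch--Schappacher operators on Hilbert spaces. Their proofs use a bound on $X$ for $B^*$, or for an $X$-valued part of $B$, which again makes the observed quantity locally Lipschitz (see Remark~\ref{remEO}). Recently Chorfi and Ouzahra \cite{CO} characterized stability, for all gains, when $X$ is a Hilbert space and the feedback is a nonnegative self-adjoint Miyadera--Voigt operator.

We show that the answer to the question is governed by the modulus of smoothness $\rho_X$, compared with the admissibility exponent $p$.
\begin{itemize}
\item Admissibility and observability suffice if $p=1$ and $X$ is uniformly smooth, or if $\rho_X(\tau)=O(\tau^q)$ for some $q>p$. In these cases we also compute the derivative at $\mu=0$ of the norm of the closed-loop semigroup at time $T$. They suffice for every $X$ and $p$ if $S(t)$ is a group of isometries. This is Theorem~\ref{main}, whose last case recovers the results of \cite{AEO} (Remark~\ref{remAEO}).
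\item If $\dim E\ge2$, $p\le\min(r,2)$ and $\rho_E(\tau)\ne o(\tau^p)$, then $\ell^r(E)$ carries an admissible, observable system which is exponentially \emph{unstable for every positive gain} (Theorem~\ref{counter}).
\item Consequently, on $\ell^r$ and $L^r(0,1)$, $1\le r<\infty$, the answer is positive for all systems exactly when $p<\min(r,2)$. For $p=1$, a positive answer with a uniform gain threshold characterizes uniformly smooth spaces (Corollaries~\ref{corLr} and~\ref{corUS}).
\end{itemize}

Two ideas are borrowed from other subjects. The derivative of an operator norm is described by almost norming pairs, as in the theory of numerical ranges \cite{Har}, where the role of uniform smoothness in passing to norming pairs is known \cite{Har,MMP}. For $p>1$ we decompose $J(S(t)x)$ into pieces of adjoint orbits, on partitions adapted to the loss of norm. This adapts the device behind Young's integral \cite{You}, the Christ--Kiselev lemma \cite{CK} and the embeddings between the spaces $V^p$ and $U^q$ \cite{KT}.

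Section 2 contains the preliminaries, the stabilization theorem and the counterexamples. Section 3 treats bilinear systems and two partial differential equations.

\section{The main results}

\subsection{Preliminaries on smoothness and admissibility}

Throughout, $1\le p<\infty$, $p'$ is the conjugate exponent, and $\|\cdot\|_p$ is the norm of $L^p(0,T;U)$ or $L^p(0,T)$. The extensions of $S(t)$ and $A$ to $X_{-1}$ are $S_{-1}(t)$ and $A_{-1}$. For $\lambda>0$ we put $B_\lambda=\lambda R(\lambda,A_{-1})B\in\cL(U,X)$.

The duality map is $J(y)=\{y^*\in X^*:\langle y,y^*\rangle=\|y\|^2=\|y^*\|^2\}$. A functional $\psi$ \emph{norms} $y$ if $\|\psi\|=1$ and $\langle y,\psi\rangle=\|y\|$. The modulus of smoothness is
\[
\rho_X(\tau)=\sup\big\{\tfrac12(\|x+\tau y\|+\|x-\tau y\|)-1:\ \|x\|=\|y\|=1\big\},
\]
and $X$ is uniformly smooth if $\rho_X(\tau)=o(\tau)$ as $\tau\to0$. Such a space is reflexive, its nonzero vectors have unique norming functionals, and $\ell^2(X)$ is uniformly smooth too. For $1<r<\infty$ and infinite-dimensional $X=L^r$, $\rho_X(\tau)$ is comparable to $\tau^{\min(r,2)}$ near $0$. For these facts see \cite[Section 1.e]{LT}.

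Define the nondecreasing function
\[
\omega(\eps)=\inf_{\tau>0}\frac{\eps+2\rho_X(\tau)}{\tau}.
\]
It tends to $0$ with $\eps$ if $X$ is uniformly smooth. If $j$ norms a unit vector $y$, then
\begin{equation}\label{smul}
\|\xi\|\le1,\quad\re\langle y,\xi\rangle\ge1-\eps\quad\Longrightarrow\quad\|\xi-j\|\le\omega(\eps).
\end{equation}
Indeed, $\re\langle h,\xi-j\rangle\le\|y+h\|+\|y-h\|-2+\eps$ for all $h\in X$.

Fix $T>0$ and $M\ge1$. We say that the system is \emph{$p$-admissible} if the following four assumptions hold.

\medskip
$(H_1)$ Compatibility: $B_\lambda U\subset W$ for $\lambda>0$.

\smallskip
$(H_2)$ Admissibility of $B$: with $\Phi_tu=\int_0^tS_{-1}(t-s)Bu(s)\,ds$, we have $\Phi_Tu\in X$ and $\|\Phi_Tu\|\le M\|u\|_p$ for all $u\in L^p(0,T;U)$.

\smallskip
$(H_3)$ Admissibility of $C$: the function $\Psi x=CS(\cdot)x$ satisfies $\|\Psi x\|_p\le M\|x\|$ for all $x\in D(A)$.

\smallskip
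$(H_4)$ Joint admissibility: $(Fu)(t)=C\Phi_tu$ satisfies $\|Fu\|_p\le M\|u\|_p$ for all $u\in W^{2,p}(0,T;U)$ with $u(0)=u'(0)=0$.

\medskip
Then $\|\Phi_t\|\le M$ for $t\le T$, and $\Psi,F$ extend by density. Let $A_\mu$ be the part of $A_{-1}-\mu BC$ in $X$, with domain $\{y\in W:(A_{-1}-\mu BC)y\in X\}$. We use the Weiss--Staffans theorem in the following form \cite[Theorem 3.1 and its proof]{ABE}. For $0<\mu\le1/(2M)$, the operator $A_\mu$ generates a $C_0$-semigroup $S_\mu(t)$, and on $[0,T]$
\begin{equation}\label{WS}
\begin{aligned}
S_\mu(t)&=S(t)-\mu\Phi_t(I+\mu F)^{-1}\Psi,\\
CS_\mu(\cdot)x&=(I+\mu F)^{-1}\Psi x\qquad(x\in D(A_\mu)).
\end{aligned}
\end{equation}
With $K=\Phi_T\Psi\in\cL(X)$, it follows that
\begin{equation}\label{exp}
\sup_{t\le T}\|S_\mu(t)-S(t)\|\le2M^2\mu,\qquad\|S_\mu(T)-S(T)+\mu K\|\le2M^3\mu^2 .
\end{equation}
If $U=W=X$ and $C=I$, then $(H_2)$ implies the other three assumptions after enlarging $M$, and $A_\mu$ is a generator for every $\mu$ \cite[Theorem 4.1]{ABE}.

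For $\eps>0$ let
\begin{gather*}
\Sigma_\eps=\{(x,\xi)\in D(A)\times X^*:\ \|x\|=\|\xi\|=1,\ \re\langle S(T)x,\xi\rangle>1-\eps\},\\
\kappa(\eps)=\inf_{\Sigma_\eps}\re\langle Kx,\xi\rangle,\qquad\kappa_T=\lim_{\eps\to0^+}\kappa(\eps),
\end{gather*}
where $\inf\emptyset=+\infty$. The next two lemmas hold for every $p$-admissible system on every Banach space.

\begin{lemma}\label{first}
For $\gamma>0$ and $0<\mu\le1/(2M)$,
\begin{equation}\label{upper}
\|S_\mu(T)\|\le\max\big\{1-\gamma\mu,\ 1-\mu\,\kappa\big((\gamma+2M^2)\mu\big)+2M^3\mu^2\big\}.
\end{equation}
Moreover, $(1-\|S_\mu(T)\|)/\mu\to\kappa_T$ as $\mu\to0^+$.
\end{lemma}

\begin{proof}
Let $x\in D(A)$ be a unit vector with $\|S_\mu(T)x\|>1-\gamma\mu$, and let $\xi$ norm $S_\mu(T)x$. By \eqref{exp}, $(x,\xi)\in\Sigma_{(\gamma+2M^2)\mu}$ and $\|S_\mu(T)x\|\le1-\mu\re\langle Kx,\xi\rangle+2M^3\mu^2$. This gives \eqref{upper} by density. As $\gamma$ is arbitrary, the lower limit of the quotient is at least $\kappa_T$. If $\kappa_T<\infty$, testing \eqref{exp} on $\Sigma_\eps$ and letting $\eps\to0$ gives $\|S_\mu(T)\|\ge1-\mu\kappa_T-2M^3\mu^2$.
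\end{proof}

\begin{lemma}\label{adj}
Let $u\in C([0,T];U)$, let $U_0$ be the closed linear span of its values, and put
\[
|\zeta|_B=\sup\{|\langle B_\lambda v,\zeta\rangle|:\ \lambda\ge1,\ v\in U_0,\ \|v\|\le1\}\in[0,\infty],\qquad\zeta\in X^*.
\]
There is $M_1=M_1(M,T,p)$ such that, for all $\zeta\in X^*$ and $b\in(0,T]$:
\begin{itemize}
\item[(a)] $t\mapsto|S(b-t)^*\zeta|_B$ has norm at most $M_1\|\zeta\|$ in $L^{p'}(0,b)$;
\item[(b)] $\lim_{\lambda\to\infty}\langle B_\lambda u(t),S(b-t)^*\zeta\rangle$ exists for a.e. $t\in(0,b)$, and its integral over $(0,b)$ is $\langle\Phi_bu,\zeta\rangle$.
\end{itemize}
\end{lemma}

\begin{proof}
By $(H_2)$ and contractivity, $v\mapsto\langle\int S_{-1}(s)Bv(s)\,ds,\zeta\rangle$ is a functional of norm at most $M\|\zeta\|$ on $L^p(nT,(n+1)T;U_0)$, for each $n\ge0$. Since $U_0$ is separable, the dual of this space consists isometrically of the weak$^*$ measurable $U_0^*$-valued functions with norm in $L^{p'}$ \cite[Section 1.5]{CM}. Let $g:(0,\infty)\to U_0^*$ represent these functionals. Then $G(s)=\ee^{-s/2}\|g(s)\|$ has norm at most $M(1-\ee^{-T/2})^{-1}\|\zeta\|$ in $L^{p'}(0,\infty)$.

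Split the Laplace integral for the resolvent into the same intervals. The resulting series converges in $X$, and we get
\[
\langle B_\lambda v,S(t)^*\zeta\rangle=\lambda\int_t^\infty\ee^{-\lambda(s-t)}\langle v,g(s)\rangle\,ds,\qquad v\in U_0 .
\]
Hence the lower semicontinuous function $|S(t)^*\zeta|_B$ is at most $2\ee^{T/2}G^*(t)$ on $[0,T]$, where $G^*(t)=\sup_{h>0}h^{-1}\int_t^{t+h}G$. Since $p'>1$, the Hardy--Littlewood inequality gives (a).

For a.e. $t$, we have $G^*(t)<\infty$ and $t$ is a Lebesgue point of $\langle v,g(\cdot)\rangle$ for all $v$ in a countable dense subset of $U_0$. For such $t$, $\langle B_\lambda v,S(t)^*\zeta\rangle\to\langle v,g(t)\rangle$ for every $v\in U_0$. So the limit in (b) is $\langle u(t),g(b-t)\rangle$, and the definition of $g$ gives its integral.
\end{proof}

\subsection{The stabilization results}\label{stab}

Following \cite{AEO}, we interpret \eqref{formal} through the operators $B_\lambda$. For $y\in W$, $y^*\in X^*$ and $x\in D(A)$, set
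\begin{gather*}
\bb(y,y^*)=\limsup_{\lambda\to\infty}\re\langle B_\lambda Cy,y^*\rangle,\qquad f(y)=\inf_{y^*\in J(y)}\bb(y,y^*),\\
\cO(x)=\int_0^Tf(S(t)x)\,dt .
\end{gather*}
If $BCy\in X$, then $\bb(y,y^*)=\re\langle BCy,y^*\rangle$. The integral is an upper integral, that is, the infimum of the integrals of integrable majorants, so no measurability has to be assumed.

\medskip
$(H_5)$ Observability: there is $\delta>0$ such that $\cO(x)\ge\delta\|S(T)x\|^2$ for all $x\in D(A)$.

\medskip
We shall need this only for states that lose almost no norm under the free evolution. Put
\begin{gather*}
\Gamma(\eps)=\inf\{\cO(x):\ x\in D(A),\ \|x\|=1,\ \|S(T)x\|>1-\eps\},\\
\Gamma_T=\lim_{\eps\to0^+}\Gamma(\eps).
\end{gather*}
Under $(H_5)$ we have $\Gamma(\eps)\ge\delta(1-\eps)^2$ for $\eps<1$, so $\Gamma_T\ge\delta$.

The following one-sided form of the Lipschitz assumption of \cite{AEO} is used only in the last case of the theorem. Write $\|y\|_C=\|y\|+\|Cy\|$.

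\medskip
$(H_6)$ There is $k\ge0$ such that, for all small $\mu>0$, $y\in D(A)$ and $z\in D(A_\mu)$, some $y^*\in J(y)$ and $z^*\in J(z)$ satisfy
\[
\bb(y,y^*)\le\bb(z,z^*)+k(\|y\|_C+\|z\|_C)\|y-z\|+k(\|y\|+\|z\|)\|C(y-z)\|.
\]

\begin{theorem}\label{main}
Let the system be $p$-admissible, and assume one of the following:
\begin{itemize}
\item[(i)] $X$ is uniformly smooth, and either $p=1$ or each $S(t)$ is an isometry;
\item[(ii)] $p>1$ and $\sum_{m\ge0}2^m\rho_X(2^{-m})^{1/p}<\infty$, as is the case if $\rho_X(\tau)=O(\tau^q)$ with $q>p$;
\item[(iii)] $S(t)$ extends to a group of isometries;
\item[(iv)] $(H_6)$ holds.
\end{itemize}
Let $0<\gamma<\Gamma_T$; under $(H_5)$, every $\gamma\in(0,\delta)$ qualifies. Then there is $\alpha>0$ such that, for $0<\mu<\alpha$ and $t\ge0$,
\begin{equation}\label{decay}
\|S_\mu(T)\|\le1-\gamma\mu,\qquad\|S_\mu(t)\|\le(1+2M^2\mu)\,\ee^{\gamma\mu}\,\ee^{-\gamma\mu t/T}.
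\end{equation}
In cases {\rm(i)} and {\rm(ii)} we also have, whatever the sign of $\Gamma_T$,
\begin{equation}\label{deriv}
\lim_{\mu\to0^+}\frac{1-\|S_\mu(T)\|}{\mu}=\Gamma_T .
\end{equation}
In these two cases, if $(H_5)$ holds and $\gamma<\delta$, then $\alpha$ depends only on $\rho_X,p,M,T,\delta,\gamma$.
\end{theorem}

The main step identifies the observation with the first variation $K$.

\begin{proposition}\label{key}
In cases {\rm(i)} and {\rm(ii)} there is a function $\Theta$, depending only on $\rho_X,p,M,T$, such that $\Theta(\eps)\to0$ as $\eps\to0$ and
\[
|\cO(x)-\re\langle Kx,\xi\rangle|\le\Theta(\eps)\qquad\text{for }0<\eps\le\tfrac12,\ (x,\xi)\in\Sigma_\eps .
\]
\end{proposition}

\begin{proof}
In both cases $X$ is uniformly smooth. Put $y(t)=S(t)x$ and $u(t)=Cy(t)$. Then $u$ is continuous, $\|u\|_p\le M$, and $1-\eps<\|y(t)\|\le1$ on $[0,T]$. Let $j(t)$ norm $y(t)$, and put $\xi_0(t)=S(T-t)^*j(T)$. By Lemma~\ref{adj}, $q_0(t)=\lim_\lambda\langle B_\lambda u(t),\xi_0(t)\rangle$ exists a.e., and
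\[
\int_0^Tq_0\,dt=\langle Kx,j(T)\rangle,\qquad\int_0^T|q_0|\,dt\le MM_1 .
\]
We claim that $q(t)=\lim_\lambda\langle B_\lambda u(t),j(t)\rangle$ exists a.e. and that
\begin{equation}\label{claim}
|q(t)-q_0(t)|\le H(t)\|u(t)\|,\qquad\|H\|_{p'}\le\Theta_0(\eps),
\end{equation}
where $\Theta_0$ has the properties required of $\Theta$. This suffices. Indeed $f(y(t))=\|y(t)\|\re q(t)$, and $\|\xi-j(T)\|\le\omega(\eps)$ by \eqref{smul}, so we may take
\[
\Theta(\eps)=M\Theta_0(\eps)+MM_1\eps+M^2\omega(\eps).
\]

Let $\ell(t)=2(1-\|y(t)\|)+\beta t$, where $\beta>0$ is chosen so that $\ell(T)=2\eps$. This is an increasing homeomorphism of $[0,T]$ onto $[0,2\eps]$. For $s\le t$,
\[
\Big\langle\frac{y(s)}{\|y(s)\|},S(t-s)^*j(t)\Big\rangle=\frac{\|y(t)\|}{\|y(s)\|}\ge1-(\ell(t)-\ell(s)).
\]
Hence, by \eqref{smul},
\begin{equation}\label{incr}
\|j(s)-S(t-s)^*j(t)\|\le\omega(\ell(t)-\ell(s)).
\end{equation}

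\emph{Case} (i). If $S(t)$ is isometric, then $\xi_0(t)$ norms $y(t)$. So $\xi_0=j$, and we take $H=0$. If $p=1$, splitting the Laplace integral into intervals of length $T$ gives $\|B_\lambda\|\le M$. Since $B_\lambda v\to Bv$ in $X_{-1}$ and $X$ is reflexive, $B\in\cL(U,X)$ with $\|B\|\le M$. Thus $q-q_0=\langle Bu,j-\xi_0\rangle$, and \eqref{incr} gives \eqref{claim} with $H\equiv M\omega(2\eps)$.

\emph{Case} (ii). We first check that
\begin{equation}\label{sum}
\sum_{n\ge0}2^{n/p'}\omega(2^{-n})<\infty .
\end{equation}
If $\rho_X(2^{-m-1})\le2^{-n}<\rho_X(2^{-m})$, the choice $\tau=2^{-m-1}$ bounds the $n$th term by $6\cdot2^m2^{-n/p}$. For fixed $m\ge0$ these terms add up to at most $6(1-2^{-1/p})^{-1}2^m\rho_X(2^{-m})^{1/p}$, which is summable in $m$. The remaining $n$ satisfy $2^{-n}\ge\rho_X(1)$, and their terms are at most $3\cdot2^{-n/p}$. This proves \eqref{sum}.

Let $\mathcal P_n$ be the partition of $(0,T]$ into $2^n$ intervals $(a,b]$ with $\ell(b)-\ell(a)=2^{1-n}\eps$. These partitions are nested. Define
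\[
\xi_n(t)=S(b-t)^*j(b)\qquad\text{for }t\in(a,b]\in\mathcal P_n .
\]
By \eqref{incr}, $\|\xi_n(t)-j(t)\|\le\omega_n:=\omega(2^{1-n}\eps)$. Therefore
\begin{equation}\label{series}
j(t)=\xi_0(t)+\sum_{n\ge0}\big(\xi_{n+1}(t)-\xi_n(t)\big)\qquad\text{in }X^*.
\end{equation}
On each $(a,b]\in\mathcal P_{n+1}$ the $n$th difference is a single adjoint orbit:
\[
\xi_{n+1}(t)-\xi_n(t)=S(b-t)^*\big(j(b)-\xi_n(b)\big),\qquad\|j(b)-\xi_n(b)\|\le\omega_n .
\]
Apply Lemma~\ref{adj}(a) on each of these $2^{n+1}$ intervals. The function $H=\sum_n|\xi_{n+1}-\xi_n|_B$ then satisfies
\[
\|H\|_{p'}\le M_1\sum_{n\ge0}2^{(n+1)/p'}\omega(2^{1-n}\eps)=:\Theta_0(\eps).
\]
By \eqref{sum} and dominated convergence, $\Theta_0(\eps)\to0$. Now pair \eqref{series} with $B_\lambda u(t)$. Where $H(t)<\infty$, the series converges uniformly in $\lambda\ge1$. By Lemma~\ref{adj}(b), for a.e. $t$ each of its terms has a limit as $\lambda\to\infty$. So $q(t)$ exists a.e. and satisfies \eqref{claim}.
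\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The second estimate in \eqref{decay} follows from the first and \eqref{exp}, by writing $t=nT+s$ with $0\le s<T$.

\emph{Cases} (i) \emph{and} (ii). Proposition~\ref{key} gives $\kappa_T=\Gamma_T$. Lemma~\ref{first} then yields \eqref{deriv}, and hence \eqref{decay}. Under $(H_5)$ we have $\kappa(\eps)\ge\delta(1-\eps)^2-\Theta(\eps)$, and \eqref{upper} gives the stated dependence of $\alpha$.

\emph{Case} (iii). Here $\Gamma_T$ is the infimum of $\cO$ over all unit vectors $x\in D(A)$. Let $x^*$ norm such an $x$, and put $\zeta=S(-T)^*x^*$ and $G=S(-T)K$. Since $S(T-t)^*\zeta\in J(S(t)x)$, Lemma~\ref{adj}(b) gives
\[
\Gamma_T\le\cO(x)\le\re\langle Kx,\zeta\rangle=\re\langle Gx,x^*\rangle .
\]
Thus $\|(I+\mu G)x\|\ge(1+\mu\Gamma_T)\|x\|$ on $D(A)$, and by density on $X$. For small $\mu$ we have $(I+\mu G)^{-1}=I-\mu G+O(\mu^2)$. By \eqref{exp},
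\[
\|S_\mu(T)\|=\|I-\mu G\|+O(\mu^2)\le1-\mu\Gamma_T+O(\mu^2).
\]

\emph{Case} (iv). We adapt the energy argument of \cite{AEO}. For $z\in D(A_\mu)$,
\[
\lambda R(\lambda,A)A_\mu z=\lambda\big(\lambda R(\lambda,A)z-z\big)-\mu B_\lambda Cz .
\]
Since $\|\lambda R(\lambda,A)\|\le1$, letting $\lambda\to\infty$ gives
\begin{equation}\label{energy}
\mu\,\bb(z,z^*)\le-\re\langle A_\mu z,z^*\rangle,\qquad z\in D(A_\mu),\ z^*\in J(z).
\end{equation}
Suppose that $\|S_\mu(T)\|>1-\gamma\mu$. Choose unit vectors $z_0\in D(A_\mu)$ and $x\in D(A)$ with $\|S_\mu(T)z_0\|>1-\gamma\mu$ and $\|x-z_0\|\le\mu$. Put $z(t)=S_\mu(t)z_0$ and $y(t)=S(t)x$. By \eqref{WS}, with constants $c$ independent of $\mu$,
\[
\sup_{[0,T]}\|y-z\|+\|C(y-z)\|_p\le c\mu,\qquad\|Cy\|_p+\|Cz\|_p\le c .
\]
By Kato's lemma \cite{Kato}, for a.e. $t$ we have $\frac d{dt}\|z\|^2=2\re\langle A_\mu z,z^*\rangle$ for every $z^*\in J(z(t))$. Now $(H_6)$ and \eqref{energy} give
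\[
\cO(x)\le\frac{1-\|z(T)\|^2}{2\mu}+c\mu\le\gamma+c\mu .
\]
Since $\|S(T)x\|>1-c\mu$, we get $\Gamma(c\mu)\le\gamma+c\mu$. This is impossible for small $\mu$, because $\gamma<\Gamma_T$.
\end{proof}

\begin{remark}\label{remAEO}
Case (iv) uses no property of $\bb$ other than \eqref{energy}. It therefore remains true if $\bb$ is replaced throughout by any function with that property. In this form it contains \cite[Theorem 1 and Corollary 1]{AEO}, as we now check.

The domain assumptions made there give $D(A_\mu)\subset D(A)$, so the Lipschitz assumptions made there give $(H_6)$. Corollary 1 of \cite{AEO} uses our $\bb$. Theorem 1 uses $\re\langle{}_X(BC)y,y^*\rangle$, where ${}_X(BC)$ is an $X$-valued operator that agrees with $BC$ whenever $BCy\in X$. On $D(A_\mu)$ we then have $A_\mu=A-\mu\,{}_X(BC)$, and \eqref{energy} follows from dissipativity. Finally, the joint admissibility of \cite{AEO} presupposes that $\Phi_tu\in W$ for a.e. $t$, for all $u\in L^1(0,T;U)$. This implies $(H_1)$, because $\Phi_tu-t\ee^{\lambda t}R(\lambda,A_{-1})Bv\in D(A)$ for $u(s)=s\ee^{\lambda s}v$.
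\end{remark}

\begin{remark}
In cases (i) and (ii), formula \eqref{deriv} shows that $\Gamma_T>0$ is necessary and sufficient for an estimate $\|S_\mu(T)\|\le1-c\mu$ with $c>0$ at all small gains. The limiting rate $\mu\delta/T$ cannot be increased, as $A=0$, $BC=I$, $\delta=T$ shows. For nonnegative self-adjoint damping in Hilbert space this rate was obtained in \cite{CO}.
\end{remark}

\subsection{Sharpness of the assumptions}

\begin{theorem}\label{counter}
Let $1\le p\le2$, and let $E$ be a Banach space with $\dim E\ge2$. If $p<2$, assume that
\[
\limsup_{\tau\to0^+}\rho_E(\tau)/\tau^p>0 .
\]
Let $X=\ell^r(E)$ with $p\le r<\infty$; for $p=1$ we also allow $X=c_0(E)$. Then there are a contraction semigroup on $X$ and $B\in\cL(X,X_{-1})$ such that, with $U=W=X$, $C=I$ and $T=1$:
\begin{itemize}
\item[(a)] the system is admissible for the exponent $p$ and all larger ones, and $B\in\cL(X)$ if $p=1$;
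\item[(b)] $(H_5)$ holds with $\delta=1/2$;
\item[(c)] $\|S_\mu(t)\|\ge\ee^{\mu t}$ for all $\mu>0$ and $t\ge0$.
\end{itemize}
\end{theorem}

In the construction each coordinate relaxes quickly to a line, on which the duality map almost annihilates a certain vector $w$. Feedback in the direction $w$ is then hardly seen by $\cO$, although it drives the slow motion along the line. The next lemma supplies these vectors.

\begin{lemma}\label{geom}
Let $p$ and $E$ be as in Theorem~\ref{counter}. There is $c_E>0$ such that, for arbitrarily small values of $\eta>0$, one can find $e,w\in E$ and $\phi\in E^*$ with
\[
\|\phi\|=\phi(e)=\phi(w)=1,\qquad\|e\|=1+\eta,\qquad\|w\|\le c_E\eta^{-1/p'},
\]
and such that $|\psi(w)|\le1/8$ whenever $\psi$ norms a vector $z$ with $\|z-e\|\le\eta^5$.
\end{lemma}

\begin{proof}
Let $\beta(\tau)$ be the supremum of $\|x+\tau v\|-1$ over all triples $(x,v,\phi)$ with
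\begin{equation}\label{triple}
\|x\|=\|\phi\|=\phi(x)=1,\qquad\|v\|\le1,\qquad\phi(v)=0 .
\end{equation}
We first show that $\limsup_{\tau\to0}\beta(\tau)/\tau^p>0$. Given unit vectors $x,y$ and $\phi$ norming $x$, write $y=\phi(y)x+v'$, so that $\phi(v')=0$ and $\|v'\|\le2$. For $\tau\le1/2$ we get $\|x\pm\tau y\|\le|1\pm\tau\phi(y)|(1+\beta(4\tau))$. Hence
\[
1+\rho_E(\tau)\le\sqrt{1+\tau^2}\,(1+\beta(4\tau)),
\]
which settles the case $p<2$. For $p=2$, take a Euclidean norm $|\cdot|$ on a two-dimensional subspace, scaled so that $|\cdot|\le\|\cdot\|$ with equality at a unit vector $x$. Let $v\perp x$ with $\|v\|=1$, and let $\phi$ be a Hahn--Banach extension of the inner product with $x$. Then $\beta(\tau)\ge(1+\tau^2|v|^2)^{1/2}-1$.

Thus there are $c>0$, arbitrarily small $\tau$, and triples \eqref{triple} such that $\sigma=\|x+\tau v\|-1$ lies in $[c\tau^p,\tau]$. The function $h(\zeta)=\|x+\zeta v\|$ of the scalar $\zeta$ is convex and $1$-Lipschitz. Put $s=\sigma^3$ and
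\[
\Delta_\iota(\zeta)=h(\zeta+s\iota)+h(\zeta-s\iota)-2h(\zeta)\ge0,
\]
where $\iota\in\{1,i\}$ in the complex case and $\iota=1$ in the real case. By cancellation, the integral of $\Delta_\iota$ over any segment parallel to $\iota$ is at most $2s^2$. Averaging over the square (or interval) of side $\sigma/2$ centred at $\tau$, we find a point $\zeta$ in it with $\Delta_\iota(\zeta)\le8\sigma^5$ for each $\iota$. Set $e=x+\zeta v$ and $\eta=\|e\|-1$. Then $\sigma/2\le\eta\le3\sigma/2$ and $|\zeta|\le2\tau$.

Let $\psi_0$ norm $e$. Since $\re(\zeta\psi_0(v))=\|e\|-\re\psi_0(x)\ge\eta$, we have $|\psi_0(v)|\ge\eta/(2\tau)$. Define
\[
w=e-\frac{\|e\|}{\psi_0(v)}\,v .
\]
Then $\phi(e)=\phi(w)=1$ and $\|w\|\le2+4\tau/\eta\le7\tau/\eta\le7(2/c)^{1/p}\eta^{-1/p'}$.

Let $\psi$ norm $z$, where $\|z-e\|\le\eta^5$. Then $|\psi(e)-\|e\||\le2\eta^5$. From $\re\psi(e\pm s\iota v)\le h(\zeta\pm s\iota)$ we obtain
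\[
h(\zeta)-h(\zeta-s\iota)-2\eta^5\le s\re\psi(\iota v)\le h(\zeta+s\iota)-h(\zeta)+2\eta^5 .
\]
The same bounds hold for $\psi_0$, and they differ by $\Delta_\iota(\zeta)+4\eta^5\le40\sigma^5$. Hence $|\psi(v)-\psi_0(v)|\le80\sigma^2$, and
\[
|\psi(w)|\le|\psi(e)-\|e\||+\|e\|\frac{|\psi(v)-\psi_0(v)|}{|\psi_0(v)|}\le2\eta^5+640\,\sigma\tau .
\]
This is at most $1/8$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{counter}]
For $X=c_0(E)$ we read $r=\infty$.

\smallskip
\emph{Step 1: construction.} Let $m_n=\lceil n^{r/p'}\rceil$ and $\vartheta=p-1$ if $p>1$. Let $m_n=1$ and $\vartheta=1$ if $p=1$. Divide the positive integers into consecutive blocks $I_1,I_2,\dots$, where $I_n$ has $m_n$ elements. For $k\in I_n$ take $\eta_k,e_k,w_k,\phi_k$ from Lemma~\ref{geom}, and put
\[
\eps_k=\frac1n,\qquad N_k=\frac{\eps_k}{\eta_k},\qquad d_k=2m_n^{-1/r}\|w_k\|,\qquad g_k=\frac{\log(18\eta_k^{-6})}{N_k}.
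\]
The choice of $m_n$ gives
\begin{equation}\label{dk}
d_k\le2c_EN_k^{1/p'} .
\end{equation}
Both $\vartheta$ and $p/2$ exceed $1/p'$. We can therefore choose $\eta_1,\eta_2,\dots$ successively so small that, with $N_0=1$,
\begin{equation}\label{choice}
\eta_k\le\eps_k^2,\qquad N_k\ge2N_{k-1},\qquad9d_k\eta_k^\vartheta+18d_kg_k^{p/2}\le2^{-k-2}.
\end{equation}
In particular $\eta_k^{-1}\le N_k^2$ and $\sum_kd_k\eta_k<\infty$.

On $E$ define $\Pi_kz=\phi_k(z)e_k$, $Q_k=I-\Pi_k$ and $L_k=(1+\eta_k)I-\Pi_k$. The projection $\Pi_k$ has norm $1+\eta_k\le2$. Consequently
\[
\exp(-tN_kL_k)=\ee^{-\eps_kt}\big(\Pi_k+\ee^{-N_kt}Q_k\big)
\]
has norm at most $\ee^{-tN_k(1+\eta_k)}\ee^{tN_k\|\Pi_k\|}=1$. Let $S(t)$ be the direct sum of these semigroups, a $C_0$-semigroup of contractions on $X$. The space $X_{-1}$ consists of the sequences $(z_k)$ with $((I+N_kL_k)^{-1}z_k)\in X$, and $S_{-1}(t)$, $A_{-1}$ act coordinatewise.

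For $y=(y_k)\in X$ and $k\in I_n$ put
\[
a_k(y)=\phi_k(y_k),\qquad\tilde a_k(y)=\frac1{m_n}\sum_{l\in I_n}a_l(y).
\]
By H\"older's inequality,
\begin{equation}\label{avg}
\|\tilde a(y)\|_{\ell^r}\le\|a(y)\|_{\ell^r}\le\|y\|,\qquad2|\tilde a_k(y)|\,\|w_k\|\le d_k\|a(y)\|_{\ell^r}.
\end{equation}
The control operator is
\[
(By)_k=y_k+d_kL_ky_k-2\tilde a_k(y)w_k .
\]
Since $\phi_k\circ L_k=\eta_k\phi_k$ and $\phi_k(w_k)=1$,
\begin{equation}\label{slow}
\phi_k((By)_k)=(1+d_k\eta_k)a_k(y)-2\tilde a_k(y).
\end{equation}

\smallskip
\emph{Step 2: admissibility.} If $p=1$, then $\tilde a_k=a_k$ and $d_k=2\|w_k\|\le2c_E$, so $B\in\cL(X)$. Let $p>1$. By \eqref{slow}, the map $y\mapsto(\Pi_k(By)_k)$ is bounded on $X$. By \eqref{dk} and \eqref{avg},
\[
\|Q_k(By)_k\|\le3(1+5d_k)\|y\|\le cN_k^{1/p'}\|y\| .
\]
As $\sum_kN_k^{-1/p}<\infty$, we get $B\in\cL(X,X_{-1})$. In $\int_0^1S_{-1}(s)Bu(s)\,ds$, the $\Pi_k$-components form an element of $X$ of norm at most $c\|u\|_1$. The $Q_k$-component has norm at most $c\,b_k$, where $b_k=N_k^{1/p'}\int_0^1\ee^{-N_ks}\|u(s)\|\,ds$. H\"older's inequality and $\int_0^\infty\ee^{-Ns}s^{-1/2}ds=\sqrt{\pi/N}$ give
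\[
b_k^p\le\pi^{(p-1)/2}\int_0^1(N_ks)^{(p-1)/2}\ee^{-N_ks}\|u(s)\|^p\,ds .
\]
Since $N_k\ge2N_{k-1}$ and $p>1$, the sum $\sum_k(N_ks)^{(p-1)/2}\ee^{-N_ks}$ is bounded in $s>0$. Therefore $\|b\|_{\ell^r}\le\|b\|_{\ell^p}\le c\|u\|_p$. This proves $(H_2)$ for $p$, hence for all larger exponents, and (a) follows.

\smallskip
\emph{Step 3: the observation along an orbit.} Let $x\ne0$, $0<t\le1$, $y=S(t)x$ and $y^*\in J(y)$. We can write $y_k^*=\nu_k\psi_k$, where $\psi_k$ norms $y_k$, $\nu_k\ge0$ and $\|\nu\|_{\ell^{r'}}=\|y\|$. Moreover
\begin{equation}\label{nu}
\nu_k\le\|y\|^{2-p}\|y_k\|^{p-1}.
\end{equation}
For $p=1$ this means $\nu_k\le\|y\|$. For $p>1$ it follows from $\nu_k=\|y\|^{2-r}\|y_k\|^{r-1}$ and $r\ge p$.

Write $a_k=a_k(y)$, $\tilde a_k=\tilde a_k(y)$ and $\Lambda=\|a(x)\|_{\ell^r}$. Since $a_k=\ee^{-\eps_kt}a_k(x)$, we have $\|a\|_{\ell^r}\le\Lambda\le3\|y\|$. Call the index $k$ \emph{relaxed} if $\|Q_ky_k\|<\eta_k^5|a_k|$. Lemma~\ref{geom}, applied to $z=y_k/a_k$, gives
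\begin{equation}\label{good}
|\psi_k(w_k)|\le1/8\qquad\text{if $k$ is relaxed}.
\end{equation}
On the other hand,
\begin{equation}\label{bad}
\|y_k\|\le2|a_k|+\|Q_ky_k\|\le3\eta_k^{-5}\|Q_ky_k\|\qquad\text{if $k$ is not relaxed}.
\end{equation}
We claim that
\begin{equation}\label{pair}
\bb(y,y^*)=\|y\|^2+\sum_k\nu_kq_k,\qquad q_k=\re\psi_k\big(d_kL_ky_k-2\tilde a_kw_k\big).
\end{equation}
This is clear for $p=1$. Let $p>1$. The operator $\lambda R(\lambda,A_{-1})$ multiplies the $\Pi_k$- and $Q_k$-components by numbers in $(0,1)$ that tend to $1$. Since $(\Pi_k(By)_k)\in X$, dominated convergence reduces \eqref{pair} to the finiteness of $\sum_k\nu_k|\psi_k((By)_k)|$. The terms coming from $y_k$ add up to $\|y\|^2$. Next, $d_k\|L_ky_k\|\le d_k(\eta_k+3\ee^{-N_kt})\|x\|$ is summable. The terms $\nu_k|\tilde a_k\psi_k(w_k)|$ are summable over the relaxed indices by \eqref{good} and \eqref{avg}. For the other indices, \eqref{avg}, \eqref{nu} and \eqref{bad} bound them by a constant times $d_k(N_k^{10}\ee^{-N_kt})^{p-1}$, which is summable. This proves \eqref{pair}.

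\smallskip
\emph{Step 4: observability.} We have $\re\psi_k(L_ky_k)\ge\|y_k\|-|a_k|\ge0$. With \eqref{avg} this gives
\begin{equation}\label{qk}
q_k\ge d_k\big(\|y_k\|-|a_k|-\Lambda\big)\ge-d_k\Lambda .
\end{equation}
If $\Lambda=0$, then $\bb(y,y^*)\ge\|y\|^2$ and we are done. Let $\Lambda>0$, and assign each index to the first of the following classes that contains it.
\begin{enumerate}
\item $\|y_k\|\ge2\Lambda$. Then $q_k\ge0$ by \eqref{qk}.
\item $k$ is relaxed. Then $q_k\ge-|\tilde a_k|/4$ by \eqref{good}. By \eqref{avg}, these indices together contribute at least $-\|y\|^2/4$ to the sum in \eqref{pair}.
\item $\|y_k\|\le\eta_k\Lambda$. Then $\nu_kq_k\ge-9d_k\eta_k^\vartheta\|y\|^2$. For $p>1$ this follows from \eqref{nu} and \eqref{qk}. For $p=1$ it follows from $q_k\ge-d_k|a_k|\ge-d_k\eta_k\Lambda$.
\item All other indices. Here \eqref{nu} and \eqref{qk} give $\nu_kq_k\ge-2d_k\Lambda^p\|y\|^{2-p}$. By \eqref{bad} and $\|Q_k\|\le3$, the time $t$ belongs to
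\[
G_k=\big\{s\in[0,1]:\ \eta_k^6\Lambda/3\le\ee^{-(N_k+\eps_k)s}\|Q_kx_k\|\le6\Lambda\big\},
\]
an interval of length at most $g_k$.
\end{enumerate}
These bounds do not depend on $y^*$, so
\[
f(y)\ge\Big(\frac34-9\sum_kd_k\eta_k^\vartheta\Big)\|y\|^2-2\Lambda^p\|y\|^{2-p}\sum_kd_k\mathbf 1_{G_k}(t).
\]
Put $Y^2=\int_0^1\|S(t)x\|^2dt$. Then $\Lambda^p\le9Y^p$, and H\"older's inequality gives $\int_{G_k}\|S(t)x\|^{2-p}dt\le Y^{2-p}g_k^{p/2}$. By \eqref{choice},
\[
\cO(x)\ge\Big(\frac34-\sum_{k\ge1}2^{-k-2}\Big)Y^2=\frac12Y^2\ge\frac12\|S(1)x\|^2 .
\]
This is (b).

\smallskip
\emph{Step 5: instability.} By \eqref{slow}, for $y\in D(A_\mu)$ and $k\in I_n$,
\[
a_k(A_\mu y)=-\Big(\frac1n+\mu+\mu d_k\eta_k\Big)a_k(y)+\frac{2\mu}{m_n}\sum_{l\in I_n}a_l(y).
\]
The matrix of this finite system is real and symmetric. Testing it on the constant vector shows that its largest eigenvalue satisfies
\begin{equation}\label{eig}
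\lambda_n\ge\mu-\frac1n-\mu\max_{k\in I_n}d_k\eta_k .
\end{equation}
If $(c_k)_{k\in I_n}$ is a corresponding eigenvector, the nonzero functional $\chi=\sum_{k\in I_n}c_ka_k$ satisfies $S_\mu(t)^*\chi=\ee^{\lambda_nt}\chi$. Thus $\|S_\mu(t)\|\ge\ee^{\lambda_nt}$, and (c) follows as $n\to\infty$.
\end{proof}

Let us say that $X$ has \emph{property $(P_p)$} if, for every $p$-admissible system on $X$ that satisfies $(H_5)$, the closed loop \eqref{SF} is exponentially stable for all sufficiently small $\mu>0$.

\begin{corollary}\label{corLr}
Let $1\le r<\infty$, and let $X=\ell^r$ or $X=L^r(\Omega)$ with $\Omega\subset\mathbb R^d$ open and nonempty. Then $X$ has $(P_p)$ if and only if $p<\min(r,2)$. An infinite-dimensional Hilbert space has $(P_p)$ if and only if $p<2$. The space $c_0$ has $(P_p)$ for no $p$.
\end{corollary}

\begin{proof}
Let $q=\min(r,2)$, with $r=2$ for a Hilbert space. If $p<q$, Theorem~\ref{main} applies because $\rho_X(\tau)=O(\tau^q)$. Conversely, $\rho_X(\tau)\ne o(\tau^q)$ and $X$ is isometric to $\ell^r(X)$. Theorem~\ref{counter}, with $E=X$ and exponent $q$, excludes every $p\ge q$. Finally, $c_0$ is isometric to $c_0(c_0)$ and is not uniformly smooth.
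\end{proof}

\begin{corollary}\label{corUS}
For a Banach space $X$ the following are equivalent.
\begin{itemize}
\item[(a)] $X$ is uniformly smooth.
\item[(b)] For all $T,M,\delta$ there is $\alpha>0$ such that, for every $1$-admissible system on $X$ satisfying $(H_5)$ with these constants, \eqref{SF} is exponentially stable for $0<\mu<\alpha$.
\item[(c)] $\ell^2(X)$ has $(P_1)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, (a) implies (b) and (c). If (a) fails, Theorem~\ref{counter} with $E=X$, $p=1$, $r=2$ shows that (c) fails. In that example $A$ and $B$ act coordinatewise. The coordinates are thus systems on $X$ with common constants $T=1$, $\delta=1/2$ and $M$. By \eqref{eig}, every given $\mu>0$ makes all but finitely many of them unstable. So (b) fails too.
\end{proof}

\begin{remark}\label{remEO}
For $p=1$ the feedback in Theorem~\ref{counter} is bounded. All hypotheses of \cite[Theorem 1]{AEO} other than the Lipschitz condition then hold, so that condition cannot simply be deleted on $L^1(0,1)$, $\ell^1$ or $c_0$.

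Theorem II.3 of \cite{EO} is stated on Hilbert spaces for all $1<p<\infty$, with the integrand written as $\re\langle S(t)x,B^*S(t)x\rangle$, and its proof estimates $B^*$ as a bounded operator on $X$. If this integrand is read as $f(S(t)x)$ and no such bound is assumed, our results show that the statement is true for $p<2$ and false for $p\ge2$.

For general spaces and $1<p<2$ a borderline remains. We do not decide $(P_p)$ when the sequence $2^m\rho_X(2^{-m})^{1/p}$ tends to zero but is not summable.
\end{remark}

\section{Applications}

\subsection{Unbounded bilinear systems}

The switching control $v(t)=-\mu\mathbf 1_{\{\cB y(t)\ne0\}}$ turns \eqref{SB} into \eqref{SF}. The next result removes the Lipschitz and domain assumptions from the bilinear results of \cite[Section 3.1]{AEO}, for the spaces and semigroups indicated.

\begin{corollary}\label{bil}
Assume one of the following.
\begin{itemize}
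\item[(MV)] $\cB\in\cL(X_1,X)$ satisfies $\int_0^T\|\cB S(t)x\|\,dt\le M\|x\|$ on $D(A)$, and either $X$ is uniformly smooth or $S(t)$ is a group of isometries.
\item[(DS)] $\cB\in\cL(X,X_{-1})$ satisfies $(H_2)$ with $U=X$, and one of the conditions {\rm(i)--(iii)} of Theorem~\ref{main} holds.
\end{itemize}
Define $\Gamma_T$ with $BC=\cB$, and let $0<\gamma<\Gamma_T$. Then for all small $\mu>0$ the switching control stabilizes \eqref{SB} exponentially, at rate at least $\gamma\mu/T$.
\end{corollary}

\begin{proof}
For (DS) take $U=W=X$, $B=\cB$ and $C=I$. For (MV) take $p=1$, $U=X$, $W=X_1$, $C=\cB$, and let $B$ be the embedding of $X$ in $X_{-1}$. Only $(H_4)$ needs comment. It holds for $\lambda R(\lambda,A)u(\cdot)$ by Fubini's theorem, and then for $u$ by Fatou's lemma, because $\Phi_tu\in D(A)$. Now apply Theorem~\ref{main}.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex1}
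Let $X=L^r(0,\infty)$ with $1<r<\infty$, and consider
\[
y_t=-y_x-a(x)y+v(t)(y+\mathcal Ky),\qquad y(0,t)=0 .
\]
Here $0\le a\in L^\infty(0,\infty)$, and $\mathcal K\in\cL(X)$ is any operator such that $\mathcal Ky$ depends only on the restriction of $y$ to a bounded interval $(0,L)$. The free semigroup is contractive, and $S(t)y$ vanishes on $(0,t)$. So $\mathcal KS(t)=0$ for $t\ge L$, and $\Gamma_T\ge T-L\|\mathcal K\|$. Given $\sigma\in(0,1)$, take $T$ so large that $\Gamma_T>\sigma T$. By Corollary~\ref{bil}, the switching control gives decay at rate $\sigma\mu$ for all small $\mu>0$.

For $1<r<2$ the Lipschitz assumption of \cite{AEO} can fail here. Take $\mathcal Ky=\mathbf 1_{(1,2)}\int_0^1y$ and $y_s=\varphi_1+s\varphi_2$, where $\varphi_1,\varphi_2\ge0$ are nonzero test functions supported in $(0,1)$ and $(1,2)$. Then $f(y_s)-f(y_0)\sim cs^{r-1}$ as $s\to0^+$, with $c>0$.
\end{example}

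\begin{example}\label{ex2}
Let $\mathbb T=\mathbb R/\mathbb Z$ and $X=L^r((0,1)\times\mathbb T)$ with $1<r<\infty$. Consider diffusion across a rotating layer, with a boundary actuator and a sensor at $x_0\in[0,1]$:
\[
\left\{\begin{aligned}
&y_t=y_{xx}-y_\theta,\\
&y_x(0,\theta,t)=\mu\,b(\theta)\,y(x_0,\theta,t),\qquad y_x(1,\theta,t)=0 .
\end{aligned}\right.
\]
The real function $b\in L^\infty(\mathbb T)$ may change sign. We assume only that $\bar b=\int_{\mathbb T}b>0$.

Take $U=L^r(\mathbb T)$, $W=L^r(\mathbb T;C[0,1])$, $Cy=b\,y(x_0,\cdot)$ and $Bu=\delta_0\otimes u$. Both $B$ and $C$ are unbounded, and $B$ is not $1$-admissible since $X$ is reflexive. With $h_t$ the Neumann heat kernel of $(0,1)$,
\[
S(t)y=\int_0^1h_t(x,x')y(x',\theta-t)\,dx',\qquad S_{-1}(t)Bu=h_t(x,0)u(\theta-t).
\]
For $0<t\le1$, the bound $h_t\le ct^{-1/2}$ gives
\begin{gather*}
\|S_{-1}(t)B\|_{\cL(U,X)}\le ct^{-1/(2r')},\qquad\|S(t)\|_{\cL(X,W)}\le ct^{-1/(2r)},\\
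\|S_{-1}(t)B\|_{\cL(U,W)}\le ct^{-1/2},
\end{gather*}
and these norms stay bounded for $t\ge1$. Taking Laplace transforms we get $X_1\hookrightarrow W$ and $(H_1)$. Choose $p$ with $\max(r',2)<p'<2r'$. The inequalities of H\"older and Young give $(H_2)$--$(H_4)$ with $T=1$. Since $1<p<\min(r,2)$, we are in case (ii) of Theorem~\ref{main}.

We compute $\Gamma_1$. Let $P$ denote averaging in $x$. Since $h_1\ge c_1$ for some $c_1\in(0,1)$, we have $S(1)=c_1P+(1-c_1)R$ with $\|R\|\le1$. For unit vectors $y$, the relation $\|S(1)y\|\to1$ thus forces $\|Py\|\to1$. As $\|y+Py\|\ge2\|Py\|$, uniform convexity gives $\|y-Py\|\to0$. For such $y\in D(A)$, Proposition~\ref{key} gives $\cO(y)=\re\langle Ky,J(S(1)y)\rangle+o(1)$, and the main term is uniformly continuous on the unit ball. Hence $\Gamma_1$ is the infimum of $\cO(z)$ over the smooth unit vectors $z=z(\theta)$. For these,
\[
\cO(z)=\int_0^1\!\!\int_{\mathbb T}b(\theta)|z(\theta-t)|^r\,d\theta\,dt=\bar b .
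\]
By Theorem~\ref{main}, $\|S_\mu(1)\|=1-\bar b\mu+o(\mu)$, and the system is exponentially stable in $X$ for all small $\mu>0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABE} M. Adler, M. Bombieri and K.-J. Engel, On perturbations of generators of $C_0$-semigroups, \emph{Abstr. Appl. Anal.} (2014), Art. ID 213020. Numbering as in arXiv:1402.1353.

\bibitem{AEO} K. Ammari, S. El Alaoui and M. Ouzahra, Feedback stabilization of linear and bilinear unbounded systems in Banach space, arXiv:2006.00106 (2020).

\bibitem{AT} K. Ammari and M. Tucsnak, Stabilization of second order evolution equations by a class of unbounded feedbacks, \emph{ESAIM Control Optim. Calc. Var.} \textbf{6} (2001), 361--386.

\bibitem{BS} J. M. Ball and M. Slemrod, Feedback stabilization of distributed semilinear control systems, \emph{Appl. Math. Optim.} \textbf{5} (1979), 169--179.

\bibitem{Ber} L. Berrahmoune, Stabilization of unbounded bilinear control systems in Hilbert space, \emph{J. Math. Anal. Appl.} \textbf{372} (2010), 645--655.

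\bibitem{CM} P. Cembranos and J. Mendoza, \emph{Banach Spaces of Vector-Valued Functions}, Lecture Notes in Math. 1676, Springer, 1997.

\bibitem{CO} S.-E. Chorfi and M. Ouzahra, Gain-independent exponential stability of contraction $C_0$-semigroups under nonnegative Miyadera--Voigt damping, arXiv:2612.34724 (2026).

\bibitem{CK} M. Christ and A. Kiselev, Maximal functions associated to filtrations, \emph{J. Funct. Anal.} \textbf{179} (2001), 409--425.

\bibitem{EO} S. El Alaoui and M. Ouzahra, Exponential stability of linear systems under a class of Desch--Schappacher perturbations, arXiv:2107.12195 (2021).

\bibitem{Har} L. A. Harris, The numerical range of functions and best approximation, \emph{Proc. Cambridge Philos. Soc.} \textbf{76} (1974), 133--141.

\bibitem{Kato} T. Kato, Nonlinear semigroups and evolution equations, \emph{J. Math. Soc. Japan} \textbf{19} (1967), 508--520.

\bibitem{KT} H. Koch and D. Tataru, Dispersive estimates for principally normal pseudodifferential operators, \emph{Comm. Pure Appl. Math.} \textbf{58} (2005), 217--284.

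\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces II}, Springer, 1979.

\bibitem{MMP} M. Mart\'{\i}n, J. Mer\'{\i} and R. Pay\'a, On the intrinsic and the spatial numerical range, arXiv:math/0503076 (2005).

\bibitem{O17} M. Ouzahra, Exponential stability of nondissipative linear system in Banach space and application to unbounded bilinear systems, \emph{Systems Control Lett.} \textbf{109} (2017).

\bibitem{You} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} \textbf{67} (1936), 251--282.

\end{thebibliography}

\end{document}
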